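# The cost of several objectives is additive: an optimal conditional gradient method for unbounded multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional gradient methods for $m$ objectives solve a min–max subproblem at every iteration, and one such subproblem can require of the order of $m\log(1/\varepsilon)$ linear minimizations. We show that this cost need be paid only once. For smooth convex objectives on a possibly unbounded region satisfying a recession condition, a parameter-free method finds an $\varepsilon$-weak Pareto point dominating the starting point with $O(m\log(\rho/\varepsilon)+LD^2/\varepsilon)$ linear minimizations. Here $L$ is the smoothness constant, $D$ an effective diameter and $\rho$ the initial gap to the ideal point. No deterministic method does better, up to an absolute constant. For strongly convex objectives on polyhedra, and on strongly convex regions, the same method needs $O((m+\kappa)\log(\rho/\varepsilon))$ calls, where $\kappa$ is the single-objective condition number. Every query is a convex combination of gradients at feasible points.

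## 1. Introduction

A basic task in multiobjective optimization is to improve a given design $x^0$ in all criteria until no common improvement is left. We study this task for

$$\min\ F(x)=(F_1(x),\dots,F_m(x))\qquad\text{s.t.}\quad x\in\Omega, \tag{1}$$

where the $F_i$ are smooth and convex and $\Omega\subset\mathbb R^n$ is closed and convex. Minimizing a fixed weighted sum does not suffice, since the result may be worse than $x^0$ in some criterion.

The conditional gradient method of Assunção, Ferreira and Prudente [1] treats compact regions. At each iteration it solves

$$\min_{u\in\Omega}\ \max_{i}\ \langle\nabla F_i(x),u-x\rangle . \tag{2}$$

Chen, Zhao, Tang and Yang [2] extended it to unbounded regions under the recession condition (A1) below, and gave an $O(1/k)$ bound on the smallest objective gap. Condition (A1) appears for $m=1$ in [3], and other single-objective approaches to unbounded regions are in [4, 5]. Away-step and gradient-averaging variants [6, 7] also rely on min–max subproblems.

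For $m\ge2$, however, (2) is not a linear minimization over $\Omega$. If $\Omega$ is a path polytope plus $\mathbb R^n_+$, for instance, a linear minimization is a shortest path computation, whereas (2) has $m$ side constraints. One can solve (2) by cutting planes in its dual, with about $m\log(1/\varepsilon)$ linear minimizations. With the $O(LD^2/\varepsilon)$ outer iterations of [8], this gives the *product* of the two costs. The methods of [9] for nonlinear constraints use $O(1/\varepsilon^2)$ linear minimizations. The logarithmic bounds of [10] grow at least like $n^2$.

Unboundedness adds a further difficulty. Only some linear functions have a minimum on $\Omega$, and (A1) certifies this only for positive combinations of gradients. Methods that add proximal terms to the query [11], or search over all directions [10], cannot be applied as they stand.

We give one algorithm whose number of linear minimizations is the *sum* of $m\log(\rho/\varepsilon)$ and the classical single-objective bound, in each of the following regimes.

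| Setting | Linear minimizations, up to a constant |
|---|---|
| convex objectives | $m\log(\rho/\varepsilon)+LD^2/\varepsilon$ |
| polyhedron, strongly convex objectives | $\big(m+LD^2/(\mu\delta^2)\big)\log(\rho/\varepsilon)$ |
| strongly convex region | $(m+L/\alpha)\log(\rho/\varepsilon)$ |
| $q$-uniformly convex region, $q>2$ | $m\log(\rho/\varepsilon)+L\alpha^{-2/q}\varepsilon^{2/q-1}$ |

For $m=1$ the last three rates are those of [12, 13]. The constants are absolute, except for a dependence on $q$ in the last line. There is no explicit dependence on $n$, and the size of the gradients enters only through the logarithm. We also prove that the first line is optimal. To our knowledge these bounds are new even for compact $\Omega$. They count linear minimizations only, and we do not bound the number of evaluations of $F$.

The algorithm combines fully corrective steps [14] with the center-of-gravity principle [15, 16] and annealing of a log-concave measure, as in [17]. Cutting planes on a low-dimensional block of a saddle-point problem are used in [18, 19]. The new ingredient is Lemma 4.2. It shows that one query at an averaged gradient makes progress for a constant fraction of all weight vectors, although the weighted problems are nonlinear and have not been solved over $\Omega$.

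Section 2 collects notation and auxiliary results. Section 3 states the algorithm, and Section 4 proves the upper bounds. Section 5 gives the examples that establish optimality.

## 2. Preliminaries

Let $e_i$ be the coordinate vectors and $\mathbf 1=(1,\dots,1)^\top$. The symbols $\preceq$ and $\prec$ denote the componentwise orders. Write $\Omega^\infty$ for the recession cone of $\Omega$, so that

$$\operatorname{int}(\Omega^\infty)^*=\{c:\langle c,d\rangle>0\ \text{ for all } d\in\Omega^\infty\setminus\{0\}\}.$$

We fix $x^0\in\Omega$ and make two assumptions.

**(A1)** $\nabla F_i(x)\in\operatorname{int}(\Omega^\infty)^*$ for all $x\in\Omega$ and all $i$.

**(A2)** Each $F_i:\mathbb R^n\to\mathbb R$ is convex, with $L$-Lipschitz gradient.

Assumption (A1) is automatic for compact $\Omega$. In [2], (A2) is required only on $\Omega$, and Theorem 4.2 covers that case. The region is accessed through an *oracle* which, given $c\in\operatorname{int}(\Omega^\infty)^*$, returns a minimizer of $\langle c,\cdot\rangle$ on $\Omega$.

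Let $\Lambda$ be the unit simplex of $\mathbb R^m$ and $d\lambda$ the uniform probability measure on it. For a reference vector $r\in\mathbb R^m$, put

$$f_\lambda(x)=\langle\lambda,F(x)-r\rangle,\qquad \varphi(x)=\max_i\,(F_i(x)-r_i),\qquad \varphi^*=\inf_\Omega\varphi,$$

$$\rho=\varphi(x^0)-\frac1m\sum_{i=1}^m\inf_\Omega\,(F_i-r_i).$$

Since $\varphi\ge f_{\mathbf 1/m}$, we have $\varphi(x^0)-\varphi^*\le\rho$.

Call $x\in\Omega$ an *$\varepsilon$-weak Pareto point* if no $z\in\Omega$ satisfies $F(z)\prec F(x)-\varepsilon\mathbf 1$. Every $x\in\Omega$ with $\varphi(x)\le\varphi^*+\varepsilon$ is such a point. If $r=F(x^0)$, then $\varphi(x)\le\varphi(x^0)$ means $F(x)\preceq F(x^0)$, and $\rho$ is the average gap between $F(x^0)$ and the ideal point. We therefore minimize $\varphi$.

The first lemma extends Grünbaum's inequality [15] from linear functions to differences of concave functions. Its proof adapts the standard one.

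**Lemma 2.1.** *Let $V_0,V_1$ be continuous concave functions on $\Lambda$. Let $\pi$ be the probability measure with density proportional to $e^{V_0}$, and let $X=V_1-V_0$. For every $s>0$,*

$$\pi\{X>\mathbb E_\pi X-s\}\ \ge\ e^{-1}(1-e^{-s}).$$

**Proof.** Let $Y=X+\xi$, where $\xi$ is an independent exponential variable of mean one. Its survival function is

$$T(y)=\mathbb P(Y>y)=\mathbb E_\pi\min\{1,e^{X-y}\}=\frac{\int_\Lambda \exp\min\{V_0(\lambda),V_1(\lambda)-y\}\,d\lambda}{\int_\Lambda e^{V_0}\,d\lambda}.$$

The integrand in the numerator is log-concave in $(\lambda,y)$. Marginals of log-concave functions are log-concave [20], so $\ln T$ is concave.

Since $Y$ has a continuous distribution, $T(Y)$ is uniform on $(0,1)$. Jensen's inequality gives $\ln T(\mathbb EY)\ge\mathbb E\ln T(Y)=-1$. As $\mathbb EY=\mathbb E_\pi X+1$, we obtain

$$e^{-1}\le \mathbb E_\pi\min\{1,e^{X-\mathbb E_\pi X-1}\}\le\pi\{X>\mathbb E_\pi X-s\}+e^{-1-s}.\qquad\square$$

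The second lemma is a case of Hoffman's error bound. Its constant governs the linear convergence of single-objective methods on polytopes [12, 21].

**Lemma 2.2** ([22]). *Let $\mathcal V\subset\mathbb R^n$ be finite. There is $\delta>0$ with the following property. If $x=\sum_{v\in\mathcal V}w_vv$ is a convex combination and $z\in\operatorname{conv}\mathcal V$, then $z$ is a convex combination $\sum_{v\in\mathcal V}w'_vv$ with $\|w'-w\|_1\le2\|z-x\|/\delta$.*

## 3. The conditional gradient algorithm

Define

$$S=\bigcup_{i=1}^m\{x\in\Omega:F_i(x)\le F_i(x^0)\},\qquad \Gamma=\operatorname{conv}\{\nabla F_i(x):x\in S,\ 1\le i\le m\},$$

$$\mathcal O=\bigcup_{c\in\Gamma}\operatorname*{argmin}_{u\in\Omega}\langle c,u\rangle,\qquad D=\operatorname{diam}(S\cup\mathcal O).$$

Note that $D\le\operatorname{diam}\Omega$. The next result uses the recession argument of [2, Section 3].

**Proposition 3.1.** *The sets $S$ and $\Gamma$ are compact, and $\Gamma\subset\operatorname{int}(\Omega^\infty)^*$. Every $c\in\Gamma$ has a minimizer on $\Omega$. The constants $D$ and $\rho$ are finite, and $\varphi^*$ is attained.*

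**Proof.** If the closed convex set $\{x\in\Omega:F_i(x)\le F_i(x^0)\}$ were unbounded, it would contain a ray $x^0+\mathbb R_+d$ with $d\in\Omega^\infty\setminus\{0\}$. This is impossible, because

$$F_i(x^0+d)\ge F_i(x^0)+\langle\nabla F_i(x^0),d\rangle>F_i(x^0).$$

Hence $S$ and $\Gamma$ are compact and $\rho<\infty$. The set $\{x\in\Omega:\varphi(x)\le\varphi(x^0)\}$ lies in $S$, so $\varphi^*$ is attained. The inclusion for $\Gamma$ follows from (A1) and convexity.

Suppose that $c^j\in\Gamma$ and $u^j\in\Omega$ satisfy $\langle c^j,u^j-x^0\rangle\le0$ and $\|u^j\|\to\infty$. Along a subsequence, $c^j\to c\in\Gamma$ and $u^j/\|u^j\|\to d\in\Omega^\infty\setminus\{0\}$. Then $\langle c,d\rangle\le0$, a contradiction. So the sets $\{u\in\Omega:\langle c,u-x^0\rangle\le0\}$, $c\in\Gamma$, are compact and uniformly bounded. This proves the remaining claims. $\square$

The algorithm keeps the polytope $P_k=\operatorname{conv}\{x^0,p^0,\dots,p^{k-1}\}$, where $p^0,p^1,\dots$ are the oracle answers. Put

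$$\psi_k(\lambda)=\min_{x\in P_k}f_\lambda(x),\qquad Z_k(\beta)=\int_\Lambda e^{\beta\psi_k(\lambda)}\,d\lambda .$$

The function $\psi_k$ is continuous and concave, and $\psi_{k+1}\le\psi_k$. Let $x_k(\lambda)$ be the minimizer of least norm, which is a measurable function of $\lambda$. Since $f_\lambda(x_k(\lambda))\le f_\lambda(x^0)$, we have $x_k(\lambda)\in S$. None of these objects requires the oracle.

**Annealed CondG algorithm.**

**Step 0.** Call the oracle with $c^0=\frac1m\sum_i\nabla F_i(x^0)$ to get $p^0$. Let $\Delta=\varphi(x^0)-\psi_1(\mathbf 1/m)$. If $\Delta=0$, stop. Otherwise set $\beta_0=1/\Delta$, $\beta_1=2\beta_0$ and $k\leftarrow1$.

**Step 1.** Choose $x^k\in\operatorname{argmin}_{P_k}\varphi$.

**Step 2.** Let $\pi_k$ be the probability measure $e^{\beta_k\psi_k(\lambda)}d\lambda/Z_k(\beta_k)$. Call the oracle with

$$c^k=\int_\Lambda\sum_{i=1}^m\lambda_i\nabla F_i(x_k(\lambda))\,d\pi_k(\lambda)$$

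to get $p^k$.

**Step 3.** If $Z_{k+1}(\beta_k)\le\frac78Z_k(\beta_k)$, set $\beta_{k+1}=\beta_k$. Otherwise set $\beta_{k+1}=2\beta_k$.

**Step 4.** Set $k\leftarrow k+1$ and go to Step 1.

All queries lie in $\Gamma$, so the algorithm is well defined by Proposition 3.1. It evaluates $F$ only at feasible points and uses no problem constant or target accuracy. The point $x^k$ is available after $k$ oracle calls. For $m=1$ the algorithm is the fully corrective Frank–Wolfe method.

The definitions give $0\le\Delta\le\rho$. If $\Delta=0$, then $f_{\mathbf 1/m}(x^0)=\varphi(x^0)$ and $\langle c^0,p^0-x^0\rangle\ge0$. In that case $x^0$ minimizes $f_{\mathbf 1/m}$ on $\Omega$, and hence minimizes $\varphi$. We assume from now on that $\Delta>0$.

## 4. Convergence analysis

Let $\varepsilon_k=\varphi(x^k)-\varphi^*$. This sequence is nonincreasing, and $\varepsilon_0\le\rho$. The minimax theorem gives $\varphi(x^k)=\max_\Lambda\psi_k$. Let $\pi_0=d\lambda$, so that the formula in Step 2 also describes $c^0$.

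When $k$ is fixed, we write $\psi,x_\lambda,\beta,p$ for $\psi_k,x_k(\lambda),\beta_k,p^k$, and $\mathbb E$ for integration in $\lambda$ against $\pi_k$. Define the affine functions

$$a_\lambda(u)=\psi(\lambda)+\langle\nabla f_\lambda(x_\lambda),u-x_\lambda\rangle,\qquad a(u)=\mathbb E\,a_\lambda(u).$$

Convexity and the optimality of $x_\lambda$ give

$$a_\lambda\le f_\lambda\le\varphi\ \text{ on }\Omega,\qquad a_\lambda\ge\psi(\lambda)\ \text{ on }P_k. \tag{3}$$

Put

$$G=\mathbb E\psi-a(p),\qquad H=G+m/\beta,\qquad C=L\,\mathbb E\|x_\lambda-p\|^2\le LD^2 .$$

The gradient of $a$ is $c^k$, so $p$ minimizes $a$ on $\Omega$. Therefore

$$\varphi^*\ge\min_\Omega a=\mathbb E\psi-G. \tag{4}$$

**Lemma 4.1.** *For every $k\ge0$ the following hold.*

(i) *$\mathbb E f_\nu(x_\lambda)\le\mathbb E\psi+m/\beta$ for every $\nu\in\Lambda$.*

(ii) *$\varphi(x^k)\le\mathbb E\psi+m/\beta$ and $\varepsilon_k\le H$.*

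(iii) *The number $W_k=\int_\Lambda e^{\beta(\psi(\lambda)-\varphi(x^k))}d\lambda$ satisfies $0\le-\ln W_k\le m+m\ln(1+\beta\rho/m)$.*

**Proof.** (i) For $k=0$ we have $x_\lambda=x^0$ and $f_\nu(x^0)\le\varphi(x^0)\le f_{\mathbf 1/m}(x^0)+\Delta=\mathbb E\psi+1/\beta$.

Let $k\ge1$ and $t\in(0,1)$. The map $\lambda\mapsto\lambda_t=\lambda+t(\nu-\lambda)$ sends $\Lambda$ into itself and has Jacobian $(1-t)^{m-1}$. Hence $\mathbb E\,e^{\beta(\psi(\lambda_t)-\psi(\lambda))}\le(1-t)^{1-m}$, and Jensen's inequality gives

$$\beta\,\mathbb E\,\frac{\psi(\lambda_t)-\psi(\lambda)}t\le-(m-1)\frac{\ln(1-t)}t .$$

By concavity, the quotient on the left increases as $t\downarrow0$. The affine function $\nu'\mapsto f_{\nu'}(x_\lambda)$ majorizes $\psi$ and touches it at $\lambda$. So the quotient tends to $f_\nu(x_\lambda)-\psi(\lambda)$ wherever $\psi$ is differentiable, which is almost everywhere. Monotone convergence proves (i).

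(ii) Let $\nu$ maximize $\psi$. Then $\varphi(x^k)=\psi(\nu)\le f_\nu(x_\lambda)$ for every $\lambda$. Apply (i), and then (4).

(iii) We have $W_k\le1$ because $\psi\le\varphi(x^k)$. Since $\psi(\lambda)\ge\sum_i\lambda_i\inf_\Omega(F_i-r_i)$, we also have $\int_\Lambda(\varphi(x^k)-\psi)\,d\lambda\le\rho$.

Let $\nu$ maximize $\psi$, and restrict the integral defining $W_k$ to $(1-t)\nu+t\Lambda$, with $t\in(0,1]$. Concavity and Jensen's inequality give

$$W_k\ge t^{m-1}\int_\Lambda e^{-t\beta(\varphi(x^k)-\psi(\lambda))}d\lambda\ge t^{m-1}e^{-t\beta\rho}.$$

Take $t=(1+\beta\rho/m)^{-1}$. $\square$

The next lemma is the main step. The bound $G$ on the progress offered by $p$ is only an average, and could in principle come from very few weights. We exclude this by considering a fictitious step *away* from $p$.

**Lemma 4.2.** *Let $k\ge1$. If $\beta G\ge4$ and $\beta G^2\ge256\,C$, then $Z_{k+1}(\beta)\le\frac67Z_k(\beta)$.*

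**Proof.** Put

$$\tau=\frac4{\beta G}\in(0,1],\qquad \gamma(\lambda)=\psi(\lambda)-a_\lambda(p),\qquad \omega(\lambda)=L\|x_\lambda-p\|^2.$$

Then $\mathbb E\gamma=G$ and $\mathbb E\omega=C$. The point $x_\lambda+\tau(p-x_\lambda)$ belongs to $P_{k+1}$, so

$$\psi_{k+1}\le\psi-\tau\gamma+\tfrac12\tau^2\omega. \tag{5}$$

Now define

$$\chi(\lambda)=\min_{x\in P_k}f_\lambda\big(x+\tau(x-p)\big).$$

As a minimum of linear functions of $\lambda$ over a compact set, $\chi$ is continuous and concave. For $x\in P_k$, convexity on $\mathbb R^n$ and (3) give

$$f_\lambda(x+\tau(x-p))\ge(1+\tau)a_\lambda(x)-\tau a_\lambda(p)\ge\psi(\lambda)+\tau\gamma(\lambda).$$

Taking $x=x_\lambda$ and using smoothness gives an upper bound. Together,

$$\psi+\tau\gamma\le\chi\le\psi+\tau\gamma+\tfrac12\tau^2\omega. \tag{6}$$

Let $X=\beta\chi-\beta\psi$. From (5) and (6),

$$\mathbb EX\ge\beta\tau G=4,\qquad \beta(\psi-\psi_{k+1})\ge X-\beta\tau^2\omega .$$

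Lemma 2.1, with $V_0=\beta\psi$, $V_1=\beta\chi$ and $s=2$, gives $\pi_k\{X>2\}\ge e^{-1}(1-e^{-2})>5/16$. Markov's inequality gives

$$\pi_k\{\beta\tau^2\omega>1\}\le\frac{16C}{\beta G^2}\le\frac1{16}.$$

Thus $\beta(\psi-\psi_{k+1})\ge1$ on a set of $\pi_k$-measure at least $1/4$. Since $\psi_{k+1}\le\psi$ everywhere,

$$\frac{Z_{k+1}(\beta)}{Z_k(\beta)}=\mathbb E\,e^{-\beta(\psi-\psi_{k+1})}\le1-\frac{1-e^{-1}}4<\frac67.\qquad\square$$

Call iteration $k$ a *stall* if $\beta_{k+1}=2\beta_k$. In particular, $k=0$ is a stall.

**Lemma 4.3.** *At every stall, $\beta H\le5m$ or $\beta H^2\le400\,C$.*

**Proof.** Suppose both inequalities fail. Then $\beta G=\beta H-m>4m$ and $G>\frac45H$. Hence $\beta G>4$ and $\beta G^2>256\,C$.

For $k\ge1$, Lemma 4.2 shows that $k$ is not a stall. For $k=0$, inequality (5) at $\lambda=\mathbf 1/m$, with $\tau=4/(\beta G)$, gives

$$1=\beta\Delta\ge\beta\big(\tau G-\tfrac12\tau^2C\big)\ge4-\tfrac1{32},$$

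which is false. $\square$

The following lemma converts an error bound at the stalls into a bound on all oracle calls. The volume term $W_k$ telescopes over the whole run, so it is charged only once.

**Lemma 4.4.** *Let $b:(0,\infty)\to[5m,\infty)$ be nonincreasing. Suppose $\beta_k\varepsilon_k\le b(\varepsilon_k)$ at every stall with $\varepsilon_k>0$. For $0<\varepsilon<\rho$, put*

$$I=\lceil\log_2(\rho/\varepsilon)\rceil,\qquad B=\sum_{i=0}^{I-1}b(2^i\varepsilon).$$

*Then $\varepsilon_N\le\varepsilon$ whenever $N\ge85B$.*

**Proof.** Suppose $N\ge1$ and $\varepsilon_N>\varepsilon$. We show that $N<85B$. Let $\mathcal J$ be the set of stalls in $\{0,\dots,N-1\}$, and let $J=|\mathcal J|$. We will use $B\ge5mI$ and $B\ge b(\varepsilon)$.

Since $\beta_{k+1}\ge\beta_k$ and $\psi_{k+1}\le\varphi(x^{k+1})$,

$$\ln W_{k+1}\le\ln W_k+\ln\frac{Z_{k+1}(\beta_k)}{Z_k(\beta_k)}+\beta_k(\varepsilon_k-\varepsilon_{k+1}).$$

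The middle term is always nonpositive, and it is at most $-1/8$ when $k$ is not a stall. Summing over $1\le k<N$ and using $W_1\le1$, we get

$$\frac{N-J}8\le-\ln W_N+\sum_{k=1}^{N-1}\beta_k(\varepsilon_k-\varepsilon_{k+1}). \tag{7}$$

The iterations after a stall $j$, up to and including the next stall, all use the value $2\beta_j$. Together they reduce the error by at most $\varepsilon_j$. So the sum in (7) is at most $2\sum_{j\in\mathcal J}\beta_j\varepsilon_j$.

Each $\varepsilon_j$ with $j\in\mathcal J$ lies in one of the intervals $(2^i\varepsilon,2^{i+1}\varepsilon]$, $0\le i<I$. For the stalls in the $i$-th interval, the $\beta_j$ are distinct powers of two times $\beta_0$, and each is at most $b(2^i\varepsilon)/(2^i\varepsilon)$. These stalls therefore contribute at most $4b(2^i\varepsilon)$ to $\sum\beta_j\varepsilon_j$. Hence the sum in (7) is at most $8B$.

The last stall in $\mathcal J$ gives $\beta_N\le2b(\varepsilon)/\varepsilon$. By Lemma 4.1(iii),

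$$-\ln W_N\le m+m\ln\frac\rho\varepsilon+m\ln\Big(1+\frac{2b(\varepsilon)}m\Big)\le m+mI+2b(\varepsilon)\le\frac{12}5B .$$

Finally, $2^J=\beta_N\Delta\le2b(\varepsilon)\rho/\varepsilon$, so $J\le b(\varepsilon)+I\le\frac65B$. Substituting in (7) gives $N\le\frac65B+8\big(\frac{12}5+8\big)B<85B$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Assume (A1) and (A2). Let $0<\varepsilon<\rho$ and $I=\lceil\log_2(\rho/\varepsilon)\rceil$. The annealed CondG algorithm satisfies $\varphi(x^N)\le\varphi^*+\varepsilon$ for all $N\ge85B$, where $B$ may be chosen as follows.*

(i) *In every case,*

$$B=5mI+\frac{800LD^2}\varepsilon .$$

(ii) *Suppose $\Omega$ is a polyhedron, $x^0$ and the oracle answers are vertices, and each $F_i$ is $\mu$-strongly convex on $\Omega$. With $\delta$ the constant of Lemma 2.2 for the vertex set,*

$$B=\Big(5m+\frac{400LD^2}{\mu\delta^2}\Big)I .$$

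(iii) *Suppose there are $\alpha>0$ and $q\ge2$ such that*

$$\langle c,x-p\rangle\ge\alpha\|x-p\|^q\quad\text{for all }c\in\Gamma,\ x\in S,\ p\in\operatorname*{argmin}_\Omega\langle c,\cdot\rangle. \tag{8}$$

*Then*

$$B=\Big(5m+\frac{400L}\alpha\Big)I\ \ \text{ if }q=2,\qquad B=5mI+\frac{400L\,\alpha^{-2/q}\,\varepsilon^{2/q-1}}{1-2^{2/q-1}}\ \ \text{ if }q>2 .$$

*If $r=F(x^0)$, then $x^N$ is an $\varepsilon$-weak Pareto point with $F(x^N)\preceq F(x^0)$.*

**Proof.** In each case we exhibit a function $b$ for Lemma 4.4. The stated value of $B$ then follows by summation. Fix a stall $k$ with $\varepsilon_k>0$. If $\beta H\le5m$, then $\beta\varepsilon_k\le5m$ by Lemma 4.1(ii). By Lemma 4.3 we may therefore assume

$$\beta H^2\le400\,C. \tag{9}$$

(i) Since $\varepsilon_k\le H$ and $C\le LD^2$, we can take $b(t)=5m+400LD^2/t$.

(ii) By (A1), $\Omega$ contains no line. Hence $\Omega=\operatorname{conv}\mathcal V+\Omega^\infty$, where $\mathcal V$ is the vertex set. Every $F_i$ increases strictly along nonzero recession directions, so a minimizer $x^*$ of $\varphi$ lies in $\operatorname{conv}\mathcal V$.

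Let $R=\|x^*-x^k\|$ and $G_+=\max\{G,0\}\le H$. The point $x^k$ is a convex combination of vertices in $P_k$. By Lemma 2.2, $x^*$ is a convex combination of vertices that puts weight at most $R/\delta$ outside $P_k$. We have $a\ge\mathbb E\psi$ on $P_k$ by (3), and $a\ge\mathbb E\psi-G_+$ on $\Omega$ by (4). Therefore

$$a(x^*)\ge\mathbb E\psi-G_+R/\delta.$$

Strong convexity of $f_\lambda$, together with (3), gives

$$\varphi^*\ge a(x^*)+\frac\mu2\,\mathbb E\|x^*-x_\lambda\|^2,\qquad \varphi(x^k)\ge\mathbb E\psi+\frac\mu2\,\mathbb E\|x^k-x_\lambda\|^2 .$$

By Lemma 4.1(ii), the second inequality implies $\frac\mu2\mathbb E\|x^k-x_\lambda\|^2\le m/\beta$. Also $\|x^*-x_\lambda\|^2\ge\frac12R^2-\|x^k-x_\lambda\|^2$. Using Lemma 4.1(ii) once more,

$$\varepsilon_k\le\frac{2m}\beta+\frac{G_+R}\delta-\frac{\mu R^2}4\le\frac{2m}\beta+\frac{H^2}{\mu\delta^2}.$$

In view of (9), we can take $b(t)=5m+400LD^2/(\mu\delta^2)$.

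(iii) Let $\nu=\mathbb E\lambda$. Averaging the first inequality of (3) gives $a\le f_\nu$ on $\Omega$. By (8) and Lemma 4.1(i),

$$\alpha\,\mathbb E\|x_\lambda-p\|^q\le\mathbb E\,a(x_\lambda)-a(p)\le\mathbb E f_\nu(x_\lambda)-a(p)\le H .$$

Jensen's inequality gives $C\le L(H/\alpha)^{2/q}$. Then (9) yields

$$\beta\varepsilon_k^{2-2/q}\le\beta H^{2-2/q}\le400L\alpha^{-2/q}.$$

We can take $b(t)=5m+400L\alpha^{-2/q}t^{2/q-1}$.

The last assertion follows from Section 2, since $\varphi(x^N)\le\varphi(x^0)$. $\square$

**Remark 4.1.** Condition (8) holds on compact $q$-uniformly convex sets when $0\notin\Gamma$ [13, Lemma 2.1]. It also holds, with $q=2$, on the unbounded region $\{(y,s):s\ge g(y)\}$ when $g$ is differentiable and $\mu$-strongly convex. Indeed, (A1) bounds the last coordinate $c_s$ of $c\in\Gamma$ away from zero. For $x=(y,s)$ and $p=(y_p,g(y_p))$,

$$\langle c,x-p\rangle\ge c_s\big(s-g(y)+\tfrac\mu2\|y-y_p\|^2\big).$$

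On bounded sets the right side is at least a positive multiple of $\|x-p\|^2$.

Only the definition of $\chi$ used $F$ outside $\Omega$. Under the exact hypotheses of [2], we lose one logarithm in the single-objective term.

**Theorem 4.2.** *Assume (A1), and assume that each $F_i$ is convex with $L$-Lipschitz gradient on $\Omega$ only. For $0<\varepsilon<\rho$, the algorithm reaches $\varphi(x^N)\le\varphi^*+\varepsilon$ with*

$$N=O\Big(mI+\frac{LD^2}\varepsilon\ln\Big(2+\frac{LD^2}\varepsilon\Big)\Big).$$

**Proof.** Fix $i$. Let $\ell_z$ be the tangent affine function of $F_i$ at $z$, and put $\tilde F_i=\sup_{z\in S}\ell_z$. This function is finite and convex on $\mathbb R^n$.

Let $x,z\in S$, $p\in\mathcal O$ and $\tau\in(0,1]$. Put $u=x+\tau(x-p)$ and $z_j=x+2^{-j}(z-x)$. The affine function $g=\ell_{z_j}-\ell_{z_{j+1}}$ satisfies

$$g(z_{j+1})\le0,\qquad g(y)\ge-\tfrac L2\|y-z_j\|^2\quad\text{for }y\in\Omega.$$

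Take $y=((1+\tau)z_j+\tau p)/(1+2\tau)$. Then $u=2(1+\tau)z_{j+1}-(1+2\tau)y$ and $\|y-z_j\|\le\tau D/(1+2\tau)$. Hence $g(u)\le\frac12LD^2\tau^2$.

For $n_\tau=\lceil\log_2(1/\tau)\rceil$ we also have

$$\ell_{z_{n_\tau}}(u)-\ell_x(u)\le\tau\langle\nabla F_i(z_{n_\tau})-\nabla F_i(x),x-p\rangle\le LD^2\tau^2.$$

Summing over $j<n_\tau$ and taking the supremum over $z$ gives

$$\ell_x(u)\le\tilde F_i(u)\le\ell_x(u)+\tfrac12\tau^2LD^2(2+n_\tau).$$

In Lemma 4.2, define $\chi$ with $\tilde F_i$ in place of $F_i$. Then (5) and (6) hold with the constant $LD^2(1+\log_2(\beta G))$ in place of $\omega$. The proof of Lemma 4.3 now shows that, at a stall,

$$\beta H\le5m\quad\text{or}\quad\beta H\le K\,(1+\log_2(\beta H)),\qquad K=400LD^2/\varepsilon_k .$$

If $\beta H>5m$, the bound $1+\log_2t\le2\sqrt t$ gives $\beta H\le4K^2$, and therefore $\beta H\le5K\log_2(2+K)$. Apply Lemma 4.4 with $b(t)=5m+5K_t\log_2(2+K_t)$, where $K_t=400LD^2/t$. $\square$

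**Remark 4.2.** The integrals need not be exact. Suppose that for $k\ge1$ the query is a vector of $\Gamma$ within $1/(\beta_kD)$ of $c^k$, and that the ratio in Step 3 is known to within $1/60$. Then (4), and the use of (8), incur an error of at most $1/\beta_k$, which is absorbed by replacing $H$ with $H+1/\beta_k$. The test in Step 3 still works because $6/7+1/60<7/8$ and $7/8+1/60<9/10$. Only absolute constants change. Both quantities are expectations of bounded functions under a log-concave measure in $m-1$ variables, so they can be estimated by sampling.

## 5. Worst-case examples

We now show that Theorem 4.1(i) cannot be improved. The competing method is given $F$, $x^0$ and $\Omega^\infty$. It may submit any cost vector, and is told when the linear problem is unbounded. Its output need not be a convex combination of oracle answers.

**Theorem 5.1.** *Let $m\ge2$, let $L,D,\rho>0$, and let $0<\varepsilon\le\rho/64$. Consider all instances, in all dimensions, that satisfy (A1) and (A2) and whose constants for $r=F(x^0)$ are at most $L,D,\rho$. Suppose that on each of them a deterministic method makes at most $N$ oracle calls and returns an $\varepsilon$-weak Pareto point $x$ with $F(x)\preceq F(x^0)$. Then*

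$$N\ge\max\Big\{\frac m{24}\ln\frac\rho\varepsilon,\ \frac{LD^2}{36\varepsilon}\Big\}.$$

**Proof.** Examples 5.1 and 5.2 below give the two bounds. Both are unbounded polyhedra built in response to the queries, in the manner of [16] and [23] respectively. Ties are resolved in favor of the oldest point. $\square$

**Example 5.1.** Let $n=m$, $F(x)=x$ and $x^0=0$. The region will be a polytope plus $\mathbb R_+\mathbf 1$, so (A1) holds. Put

$$Q=\Big\lfloor\frac{m+1}3\Big\rfloor\ge\frac m4,\qquad R=1+\Big\lfloor\log_{20}\frac\rho{8\varepsilon}\Big\rfloor,\qquad \sigma_t=4^{-t},\qquad w_t=Q\rho\,5^{-t}.$$

*Construction.* There are rounds $t=0,\dots,R-1$, each with $Q$ queries. In round $t$ we select a set $I_t$ of $Q$ indices, one per query. Starting from $b^0=0$, define

$$b^{t+1}=b^t+\frac{3\sigma_t}{4Q}\sum_{i\in I_t}e_i,\qquad v^{t,i}=w_t\big(e_i-b_i^{t+1}\mathbf 1\big)\quad(i\in I_t).$$

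Then $\langle\mathbf 1,b^t\rangle=1-\sigma_t$. The initial points are $0$ and $v^{-1,i}=w_{-1}e_i$ for $i=1,\dots,m$.

A query with $\langle c,\mathbf 1\rangle<0$ is unbounded. A query with $\langle c,\mathbf 1\rangle=0$ is minimized at an initial point, whatever points are added later. Neither kind advances the round.

Otherwise normalize so that $\langle c,\mathbf 1\rangle=1$. Then $\langle c,v^{t,i}\rangle=w_t(c_i-b_i^{t+1})$. Among the indices not yet in $I_t$, add one that minimizes $c_i-b_i^t$. Answer with the best point defined so far, and let $y$ be its value.

*The answer is deep.* We claim that

$$y\le-\frac{w_t\sigma_t}{4Q}=-\frac\rho4\,20^{-t}\le-2\varepsilon . \tag{10}$$

If $c_j<b_j^t$ for an index $j$ selected earlier in this round, then $v^{t,j}$ proves (10). Otherwise, the numbers $c_j-b_j^t$ for the remaining indices sum to at most $\sigma_t$. There are at least $m-Q+1\ge2Q$ of them. The new index therefore satisfies $c_i-b_i^t\le\sigma_t/(2Q)$, and $v^{t,i}$ proves (10).

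*The answer remains optimal.* Later points of the same round are no better, by the choice of $i$. Consider a point $v^{t',j}$ with $t'>t$.

Some earlier point $v^{s,j}$, with $-1\le s<t$, has value $w_s(c_j-b_j^t)\ge y$. Since $y<0$ and $w_s\ge w_t$, this gives $c_j-b_j^t\ge y/w_t$. By (10),

$$b_j^{t'+1}-b_j^t\le\sigma_t/Q\le-4y/w_t.$$

Hence $\langle c,v^{t',j}\rangle\ge5yw_{t'}/w_t\ge y$.

*Conclusion.* Suppose $N\le QR$, and complete the rounds with arbitrary queries. Let $\Omega_1$ be the convex hull of all the points, plus $\mathbb R_+\mathbf 1$. Let $\Omega_2$ be defined in the same way with the extra point $-2\varepsilon\mathbf 1$. By (10), every answer is correct for both regions.

All points of both regions have coordinates at least $-\rho$, because $b_i^t\le1/Q$. The sets $S$ and $\mathcal O$ are bounded in terms of $m$ and $\rho$ alone. Replacing $(F,\Omega)$ by $(MF,\Omega/M)$, with $M$ large, therefore meets the bound $D$ and changes nothing else.

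The vector $\lambda^*=b^R+(\sigma_R/m)\mathbf 1$ is strictly positive and satisfies $\langle\lambda^*,x\rangle\ge0$ on $\Omega_1$. So $0$ is the only point of $\Omega_1$ that is $\preceq0$, and the method must return it. But $0$ is not an $\varepsilon$-weak Pareto point of $\Omega_2$. Consequently,

$$N>QR\ge\frac m4\log_{20}\frac\rho{8\varepsilon}\ge\frac m{24}\ln\frac\rho\varepsilon .$$

**Example 5.2.** Suppose $N<LD^2/(36\varepsilon)$. Put $d=D/3$ and $K=\lceil Ld^2/(2\varepsilon)\rceil>N$. For $x=(y,s)\in\mathbb R^{K+N+1}\times\mathbb R$, let $x^0=0$ and

$$F_i(y,s)=\frac L2\|y\|^2+\frac{4\varepsilon}d\,s\quad\text{for all }i,$$

$$\Omega=\operatorname{conv}\{0,(du_1,-d),\dots,(du_K,-d)\}+\mathbb R_+(0,1),$$

where $u_1,\dots,u_K$ are orthonormal. Assumptions (A1) and (A2) hold, and $F_i\ge-4\varepsilon\ge-\rho$ on $\Omega$. The set $S\cup\mathcal O$ lies in $\{\|y\|\le d,\ -d\le s\le0\}$, so its diameter is at most $D$.

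At the $j$-th query, choose $u_j$ orthogonal to the earlier $u$'s and to the $y$-parts of the first $j$ queries. All later vertices then have the same value as the $j$-th. So the best vertex defined so far is a correct answer whenever the query is bounded.

When the method has returned $x=(y,s)$, choose the remaining $u$'s orthogonal to $y$ as well. If $x\in\Omega$, it gives them weight zero. If $N=0$, then $F_i(x)\ge0$. Otherwise, let $t$ be the total weight of the first $N$ nonzero vertices. Then

$$F_i(x)\ge\frac{Ld^2t^2}{2N}-4\varepsilon t\ge-\frac{8\varepsilon^2N}{Ld^2}>-2\varepsilon .$$

The barycenter of the $K$ nonzero vertices has value $Ld^2/(2K)-4\varepsilon\le-3\varepsilon$. Hence $x$ is not an $\varepsilon$-weak Pareto point.

**Remark 5.1.** The objectives in Example 5.1 are linear, so minimizing $\varphi$ there is exactly subproblem (2) at $x^0$. Theorem 4.1(i) thus solves the whole nonlinear problem for the worst-case cost of *one* subproblem (2) plus one single-objective run. We do not claim that parts (ii) and (iii) are optimal.
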